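# When Can Mediators Be Projected Out Under Monotonicity Constraints?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal diagrams routinely omit unmeasured mediators. When edges carry monotonicity constraints, a path through such mediators can be summarized by the product of its signs. We ask whether this summary retains everything that the constraints imply, and answer the question for an arbitrary signed diagram with any number of treatments and one outcome. The summary is exact over all finite domains if and only if the diagram contains a vertex that we call a *hub*. For binary outcomes, it is exact if and only if the diagram contains a *near-hub*. Both conditions can be checked in polynomial time. When the relevant condition fails, the omitted mediators impose an inequality on interventional distributions, with a margin that depends only on the number of treatments. They also identify counterfactual queries that the summary does not. With several outcomes, deciding exactness is NP-hard.

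## 1 Introduction

Counterfactual quantities occupy the top layer of the Pearl Causal Hierarchy, and computing them from data requires assumptions about the underlying mechanisms (Pearl 2000). Monotonicity is among the most widely used of these assumptions (Imbens and Angrist 1994). Maiti, Plecko, and Bareinboim (2024) encode it by signing the edges of a causal diagram. They call the result a *causal graph with monotonicity assumptions* (CGMA) and give an identification algorithm that takes one as input.

Any diagram leaves variables out. In the non-parametric setting, this is justified by latent projection, which preserves the identifiability of causal effects (Verma and Pearl 1990; Richardson et al. 2023). For CGMAs, one direction is known. By Lemma 1 of Maiti, Plecko, and Bareinboim (2024), a treatment whose paths to the outcome are all positive has a monotonic effect on it. Those authors remark that assuming global monotonicity is equivalent to assuming the local conditions.

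In this paper, we ask whether the two sets of assumptions allow the same counterfactual distributions. With one treatment they always do. With two, the answer already depends on the graph.

**Example 1 (An unmeasured biomarker).** *Two binary drugs $X_1,X_2$ affect a binary outcome $Y$. The first acts through an unmeasured biomarker $M$, and the second acts directly. The edge $M\to Y$ is positive, while $X_1\to M$ and $X_2\to Y$ are unsigned. Projecting out $M$ leaves two unsigned edges, which constrain nothing.*

*For each unit, however, the effects of $X_1$ at the two levels of $X_2$ cannot have opposite signs. Writing $\Delta(x_2)=\mathbb E[Y_{1,x_2}-Y_{0,x_2}]$, we obtain*

$$|\Delta(0)-\Delta(1)|\le 1.\tag{1}$$

*The projection allows $Y=X_1\oplus X_2$, for which the left side is $2$.*

*Now add a positive edge $X_2\to M$ and declare $X_2\to Y$ negative. Three of the four edges are signed, and yet every Boolean function $f$ becomes possible:*

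$$M=2X_2+f(X_1,X_2),\qquad Y=\mathbb 1\{M-2X_2\ge1\}.\tag{2}$$

We determine which diagrams behave like the first one and which like the second. Our contributions are the following.

(i) We prove an edge addition lemma (Lem. 1), which extends the encoding in Eq. 2 to arbitrary CGMAs.

(ii) We give necessary and sufficient graphical conditions for the projection to be exact, for general outcomes (Thm. 1) and for binary outcomes (Thm. 2). A polynomial-time algorithm checks both (Alg. 1).

(iii) We show that every failure of exactness is visible in experiments (Thm. 3) and changes what is identifiable (Cor. 1).

(iv) We show that no finite vocabulary of graphs repairs the projection (Prop. 1), and that the problem is NP-hard for several outcomes (Prop. 2).

Sec. 4 applies the criteria to examples. Proofs are in the appendices.

**Preliminaries.** A structural causal model (SCM) assigns to each variable $V$ a mechanism that depends on its parents and on an exogenous variable $U_V$. We write $V_{\mathbf x}(\mathbf u)$ for the value of $V$ in unit $\mathbf u$ under $do(\mathbf X=\mathbf x)$. Endogenous domains $D(V)$ are finite subsets of $\mathbb R$.

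A CGMA $G$ is an acyclic causal diagram in which some directed edges are signed. An SCM is *compatible* with $G$ if its exogenous variables have the independences required by the bidirected edges, and each mechanism, with its other arguments fixed, is nondecreasing in every positive parent and nonincreasing in every negative parent. Unsigned edges impose no constraint, and a mechanism may ignore a parent.

**Related Works.** The multiplication of signs along paths goes back to Wellman (1990) and, for counterfactuals, to VanderWeele and Robins (2010). These works establish that the projection is sound. Evans (2016) describes non-parametric marginal models by hypergraphs on the observed variables. Sachs et al. (2026) compute the observable constraints of a class of non-parametric hidden-variable models with given finite domains. Vytlacil (2002) proves that LATE monotonicity is equivalent to a latent index model, which is an exactness result for one particular structure. The unit-level constraint behind Eq. 1 is a form of the independence axiom of conjoint measurement (Krantz et al. 1971).

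For a fixed unit, a diagram with only positive edges is a monotone real circuit (Pudlák 1997). Hrubeš and Pudlák (2018) simulate gates with many inputs by gates with two, at a cost that grows with the domain. Our constructions borrow two devices from that literature: encoding information in oppositely ordered digits (Rosenbloom 1997), and representing a binary function by a threshold. Our Lem. 5 is a density analogue of the lexicographic Ramsey theorem of Fishburn and Graham (1993). When all edges are positive, Thm. 1 reduces through Menger's theorem to a statement about superpositions of monotone functions. Our contribution is the classification of all signed diagrams, for both types of outcome.

## 2 Characterizing Exact Projections under Monotonicity

Fix a set $\mathbf X$ of $n\ge1$ treatments and an outcome $Y\notin\mathbf X$.

**Definition 1 (Mediation Graph and Coherence).** *The* mediation graph *is the union of the directed paths from $\mathbf X$ to $Y$ that meet $\mathbf X$ only at their first vertex. One of its vertices is* coherent *if all its paths to $Y$ in this graph consist of signed edges and have the same product of signs. The coherent treatments form the set $\mathbf T$, and the others form the set $\mathbf S$.*

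We assume that every treatment lies in the mediation graph, since the others do not affect $Y_{\mathbf x}$. All paths below are directed paths in this graph. We write $V\preceq W$ if there is a path, possibly of length zero, from $V$ to $W$.

A function $f:D(\mathbf X)\to D(Y)$ is *admissible* if it is monotonic in each $T\in\mathbf T$, in the direction given by the sign of its paths. The response function $\mathbf x\mapsto Y_{\mathbf x}(\mathbf u)$ of every unit is admissible. The *signed projection* replaces the mediators by direct edges into $Y$, signed for $\mathbf T$ and unsigned for $\mathbf S$. It allows every distribution over admissible functions.

**Definition 2 (Exactness).** *Given $D(\mathbf X)$ and $D(Y)$, let $\mathcal L(G)$ be the set of joint distributions of $(Y_{\mathbf x})_{\mathbf x}$ induced by SCMs compatible with $G$, with any domains for the other variables. The projection is* exact *if $\mathcal L(G)$ contains every distribution over admissible functions.*

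### 2.1 Non-Monotonic Treatments

In Ex. 1, the influence of $X_1$ is compressed into the single number $M$, on which $Y$ depends monotonically. Every non-monotonic treatment has a first vertex at which this happens.

**Definition 3 (Rectifier and Core).** *For $S\in\mathbf S$, the* rectifier *$R(S)$ is the first coherent vertex that lies on every path from $S$ to $Y$. The* core *is the set of non-treatment vertices $V$ of the mediation graph such that*

$$S\preceq V\preceq R(S)\quad\text{for all }S\in\mathbf S.\tag{3}$$

The rectifier exists because $Y$ is coherent. The next lemma says that, up to its rectifier, a treatment can be read freely by all of its descendants.

**Lemma 1 (Edge Addition Lemma).** *Let $S\in\mathbf S$ and $S\prec V\preceq R(S)$. Form $G^+$ by adding an unsigned edge $S\to V$, replacing any existing edge $S\to V$. Then $\mathcal L(G^+)=\mathcal L(G)$.*

### 2.2 Hubs and Near-Hubs

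Non-monotonic treatments can therefore share paths. Monotonic treatments turn out to need disjoint ones.

**Definition 4 (Hub and Near-Hub).** *Let $V$ be in the core. Consider families of paths, one starting at each $T\in\mathbf T$, no two of which share a vertex other than $V$.*

1. *$V$ is a* hub *if, in some such family, all paths end at $V$.*
2. *$V$ is a* near-hub *if it is a hub or if, in some such family, one path ends at $Y$ and all the others end at $V$.*

**Theorem 1 (General Outcomes).** *The signed projection is exact for all finite domains of $\mathbf X$ and $Y$ if and only if there is a hub.*

**Theorem 2 (Binary Outcomes).** *The signed projection is exact for binary $Y$ and all finite domains of $\mathbf X$ if and only if there is a near-hub.*

Neither criterion involves the bidirected edges. In particular, shared noise among the mediators cannot make up for a missing hub.

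### 2.3 Testable Implications and Identification

One might expect a large network of mediators to approximate every admissible function, so that the lost constraints become negligible. The following bound is independent of the size of the network.

**Theorem 3 (Uniform Margin).** *If there is no hub, there are finite domains, an admissible $f$, and a distribution $\mu$ on $D(\mathbf X)$ with the following property. Every unit of every compatible SCM disagrees with $f$ on a set of $\mu$-measure at least $1/(8n+32)$. Consequently,*

$$\sum_{\mathbf x}\mu(\mathbf x)\,P\big(Y\ne f(\mathbf x)\mid do(\mathbf x)\big)\ \ge\ \frac1{8n+32}.\tag{4}$$

*If there is no near-hub, $Y$ can be taken to be binary. Both statements also hold when the mediators have arbitrary linearly ordered domains.*

The projection allows the mechanism $Y=f(\mathbf X)$, for which the left side of Eq. 4 is zero. An experiment on $\lceil(8n+32)\ln(1/\delta)\rceil$ units, with treatments drawn from $\mu$, distinguishes this mechanism from every SCM compatible with $G$, with error probability at most $\delta$.

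**Corollary 1 (Identification).** *Consider the identification of functions of the distribution of $(Y_{\mathbf x})_{\mathbf x}$ from the distributions $P(Y\mid do(\mathbf x))$. The diagram $G$ and its projection identify the same queries for all finite domains if and only if there is a hub. For binary $Y$, they do so if and only if there is a near-hub.*

## 3 M-PROJECT: Algorithmic Verification of Exactness

Algorithm 1 checks both criteria. In its flow problems, each $T\in\mathbf T$ supplies one unit, sinks have their outgoing edges removed, and all other vertices have capacity one.

**Algorithm 1: M-PROJECT**

**Input:** CGMA $G$, treatments $\mathbf X$, outcome $Y$.

1. Construct the mediation graph, and find its coherent vertices in reverse topological order.
2. Find the rectifiers by testing single-vertex deletions, and compute the core.
3. If some core vertex $V$ can receive a flow of value $|\mathbf T|$, **return** EXACT.
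4. If $\mathbf T\neq\emptyset$ and, for some core vertex $V\ne Y$, a flow delivers $|\mathbf T|-1$ units to $V$ and one unit to $Y$, **return** EXACT FOR BINARY OUTCOMES.
5. **Return** NOT EXACT.

Integral flows decompose into the path families of Def. 4, and a near-hub whose exceptional path meets $V$ is a hub. The algorithm therefore decides both criteria using at most two maximum-flow computations per vertex.

### 3.1 Limits of Graphical Summaries

Non-parametric marginal models on a given set of variables are described by finitely many hypergraphs (Evans 2016). No analogous description exists under monotonicity.

**Proposition 1.** *There are infinitely many CGMAs with three treatments, one outcome, and only positive edges, any two of which have different sets $\mathcal L(G)$ for some finite domains.*

With several outcomes, call the projection exact if every joint distribution of admissible response functions is attained. An efficient criterion is then unlikely to exist.

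**Proposition 2.** *With several outcomes, deciding exactness is NP-hard, even for two treatments and only positive edges. This holds both for binary domains and for exactness over all finite domains.*

## 4 Worked Examples

### 4.1 Multiple Instruments

Let $Y$ be binary program participation, and let $\mathbf X=\mathbf T$ be a set of instruments. Admissibility is then the partial monotonicity of Mogstad, Torgovitsky, and Walters (2021), with known directions. Does an account of the decision process in terms of monotonic intermediate quantities assume more than this?

With at most three instruments, it never does. With one instrument, $Y$ is a hub. With two or three, take the first vertex $V$ in topological order that descends from at least two of them. Every earlier vertex descends from exactly one instrument. Paths from two instruments to $V$ therefore meet only at $V$, and no path from a third can meet them earlier. Thus $V$ is a near-hub.

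With four instruments, it can. The structure $Y=F(A(X_1,X_2),B(X_3,X_4))$ has no near-hub.

### 4.2 A Covariate Acting Through a Score

Let $Y$ have positive parents $T_1,T_2,T_3$ and an unmeasured score $M$. The score has an unsigned parent $S$, and $k$ of the $T_i$ as positive parents. Here $R(S)=M$, and the core is $\{M\}$.

| $k$ | Status of $M$ | Projection |
|---|---|---|
| 3 | hub | exact |
| 2 | near-hub only | exact for binary outcomes, but not in general |
| 0 or 1 | neither | not exact, even for binary outcomes |

All of these diagrams have the same signed projection.

## 5 Conclusions

Leaving a mediator out of a CGMA can discard testable information. For one outcome, hubs and near-hubs characterize when it does not.

The criteria concern exactness over all finite treatment domains. For prescribed small domains they remain sufficient, but the witnesses in Thm. 3 may use very many treatment levels. Criteria for prescribed domains, and a structural characterization for several outcomes, remain open.

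# Supplementary Material

## A Background and Auxiliary Results

### A.1 Conventions

**Vertices outside the mediation graph.** If such a vertex is a parent of a non-treatment vertex of the mediation graph, it is not a descendant of $\mathbf X$ in $G$. It is therefore constant for a fixed unit. The mechanisms of the treatments, and of their descendants outside the mediation graph, do not affect $Y_{\mathbf x}$ and may be chosen to ignore their parents.

**Normalization.** Every child of a coherent vertex is coherent, and the sign of the edge between them is the product of their path signs. Negate each coherent variable whose paths are negative, and update the incident signs. We may then assume that *every edge of the mediation graph leaving a coherent vertex is positive*. Admissible now means nondecreasing in $\mathbf T$. Induction along a topological order shows that every unit has an admissible response function.

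**Intervals.** For $S\in\mathbf S$, let $Z(S)=\{V:S\preceq V\prec R(S)\}$. Every descendant of $S$ lies on a path from $S$ to $Y$, so it is comparable with $R(S)$. Moreover, in the mediation graph,

$$\text{every child of a vertex of }Z(S)\text{ lies in }Z(S)\cup\{R(S)\}.\tag{5}$$

Otherwise, some path from $S$ to $Y$ would skip $R(S)$.

### A.2 Three Lemmas

Let $\Omega$ be a finite set. Attach a function $g_V:\Omega\to\mathbb R$ to a vertex $V$, and a function $g_P$ to each of its parents, counting $U_V$ as an unsigned parent. A parent $P$ *supports* the pair $(\omega,\omega')$ if $g_P(\omega)-g_P(\omega')$ is positive for a positive edge, negative for a negative edge, or nonzero for an unsigned edge.

**Lemma 2 (Extension).** *If every pair with $g_V(\omega)>g_V(\omega')$ is supported by a parent, then some sign-respecting mechanism computes $g_V$ from the functions $g_P$.*

*Proof.* Order parent vectors by $\sqsubseteq$, meaning $\le$ on positive parents, $\ge$ on negative parents, and equality on unsigned parents. By hypothesis, $g_{Pa}(\omega)\sqsubseteq g_{Pa}(\omega')$ implies $g_V(\omega)\le g_V(\omega')$. Take
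$$F(\pi)=\max\{g_V(\omega):g_{Pa}(\omega)\sqsubseteq\pi\},$$
with value $\min g_V$ when the set is empty. □

**Lemma 3 (Core).** *Let $\mathbf S\ne\emptyset$. If $S'\preceq R(S)$ for all $S,S'\in\mathbf S$, the core contains a rectifier. Otherwise, the core is empty.*

*Proof.* In the first case, each $R(S)$ descends from each $S'$, and so is comparable with $R(S')$. The rectifiers form a chain, whose first element satisfies Eq. 3. Conversely, a core vertex $V$ gives $S'\preceq V\preceq R(S)$ for all $S,S'$. □

**Lemma 4 (Bottleneck).** *Fix a unit and let $R=R(S)$. Suppose $\mathbf x$ and $\mathbf x'$ agree on $\mathbf S\setminus\{S\}$ and satisfy $\mathbf x_{\mathbf T}\le\mathbf x'_{\mathbf T}$. If $Y_{\mathbf x}>Y_{\mathbf x'}$, then $R_{\mathbf x}>R_{\mathbf x'}$.*

*Proof.* Suppose $R_{\mathbf x}\le R_{\mathbf x'}$. Let $C$ be the set of vertices outside $Z(S)$ that belong to or descend from $\mathbf T\cup\{R\}$. They are all coherent. A vertex outside $C\cup Z(S)$ descends from neither $S$ nor $\mathbf T$, so it has the same value under both interventions.

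We claim that $V_{\mathbf x}\le V_{\mathbf x'}$ on $C$. This holds on $\mathbf T\cup\{R\}$. By Eq. 5, any other vertex of $C$ has no parent in $Z(S)$. Each of its parents is therefore unchanged or is a positive parent in $C$. The claim follows by induction, and it contradicts the hypothesis at $V=Y$. □

## B Proofs

### B.1 Proof of Lem. 1

Write $R=R(S)$ and $Z=Z(S)$. In Steps 1 and 2, regard each unsigned edge of $G$ as two parallel edges of opposite signs.

**Step 1: Two paths of opposite signs.** We find paths from $S$ to $R$ of opposite signs that agree on an initial segment and afterwards share only $R$.

Let $D$ be the last vertex before $R$ that lies on every path from $S$ to $Y$. Possibly $D=S$. By the definition of $R$, the vertex $D$ is not coherent. All its paths to $Y$ pass through the coherent vertex $R$, so there are paths from $D$ to $R$ of both signs. No intermediate vertex lies on all paths from $D$ to $R$.

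There are consequently two distinct, internally disjoint paths $P_1,P_2$ from $D$ to $R$. If there is a direct edge, take it together with any other path. Otherwise, apply Menger's theorem. If their signs differ, these two paths suffice.

Suppose they have the same sign. For $A\in P_1\cup P_2$, let $\tau(A)$ be the sign of the initial segment ending at $A$. Take a path from $D$ to $R$ of the opposite sign, and cut it at its vertices on $P_1\cup P_2$. Some piece, from $A$ to $B$, has sign $-\tau(A)\tau(B)$. By symmetry, assume $B\in P_2$.

Follow $P_1$ or $P_2$ from $D$ to $A$, then this piece, and then $P_2$ from $B$ to $R$. The resulting path has sign opposite to $P_1$, and shares with it only an initial segment and $R$.

In either case, prepend a common path from $S$ to $D$.

**Step 2: Signs on $Z$.** For a vertex $W\neq R$ on either path, let $\sigma(W)$ be the sign of the segment from $S$ to $W$. Extend $\sigma$ to the rest of $Z$ in topological order, multiplying the sign of some parent in $Z$ by the sign of its edge. Then $\sigma(S)=1$, and:

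- each $W\in Z\setminus\{S\}$ has an incoming edge of sign $\sigma(P)\sigma(W)$ from some $P\in Z$;
- $R$ has incoming edges of signs $\sigma(P_+)$ and $-\sigma(P_-)$ from some $P_+,P_-\in Z$.

**Step 3: Encoding.** Take an SCM compatible with $G^+$. We may assume that each $U_W$ is finite, by replacing it with an index of the mechanism it selects. On the set $\Omega$ of pairs $(\mathbf x,\mathbf u)$, put $g_W(\mathbf x,\mathbf u)=W_{\mathbf x}(\mathbf u)$. Define

$$g'_W=g_W+\sigma(W)\,\beta\,x_S\quad\text{for }W\in Z\setminus\{S\},$$

and $g'_W=g_W$ elsewhere. Choose $\beta$ so large that, for all $W\in Z$, the difference $g'_W(\omega)-g'_W(\omega')$ has the sign of $\sigma(W)(x_S-x'_S)$ whenever $x_S\ne x'_S$.

We verify the hypothesis of Lem. 2 in $G$, at each non-treatment vertex of the mediation graph.

If $x_S=x'_S$, all comparisons are the same for $g'$ and $g$. A supporting parent in $G^+$ cannot be $S$, so it is also a supporting parent in $G$.

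If $x_S\ne x'_S$, a vertex of $Z\setminus\{S\}$ is supported by its parent from Step 2. The vertex $R$ is supported by $P_+$ when $x_S>x'_S$, and by $P_-$ otherwise. By Eq. 5, every remaining vertex has unchanged values and unchanged parents.

Lem. 2 thus gives an SCM compatible with $G$ that has the same exogenous distribution and the same $Y_{\mathbf x}(\mathbf u)$. The inclusion $\mathcal L(G)\subseteq\mathcal L(G^+)$ is immediate. □

### B.2 Proofs of Thms. 1 and 2

Necessity follows from Thm. 3, proved below. For sufficiency, let $V$ be a hub or near-hub.

We may assume that $V$ is coherent. This is automatic if $\mathbf S=\emptyset$ or if some path of the family ends at $V$. Otherwise, replace $V$ by the rectifier from Lem. 3.

By Lem. 1, we may add unsigned edges $S\to V$ for all $S\in\mathbf S$, one at a time. Each addition leaves ancestry and the rectifiers of the other treatments unchanged. Let $U_V$ select an admissible function $f$ with the desired distribution. All other mechanisms will be deterministic and will not depend on $f$.

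**Hub.** Copy each $T\in\mathbf T$ along its path to $V$, set $V=f(\mathbf X)$, and copy $V$ along a path to $Y$. By acyclicity, this last path meets the others only at $V$. All edges on these paths are positive, so the mechanisms respect the signs. Make unused vertices constant.

**Near-hub that is not a hub, with $Y\in\{0,1\}$.** Let $P$ be the exceptional path, from $T$ to $Y$. It avoids $V$. Relabel $D(T)$ as $\{1,\dots,k\}$. Copy the other coherent treatments to $V$, and set

$$V=\#\{t\in D(T):f(t,\mathbf X\setminus\{T\})=1\}.$$

This is nondecreasing in $\mathbf T\setminus\{T\}$, and $f=\mathbb 1\{V+T>k\}$. Follow a path from $V$ towards $Y$ until it first meets $P$, at a vertex $W$. Copy $V$ and $T$ to $W$ along the two paths, set $W=\mathbb 1\{V+T>k\}$, and copy $W$ along the rest of $P$. □

### B.3 Proof of Thm. 3

The idea is to hide a small forbidden table inside a large admissible one. On a random copy of the small table, each vertex that lacks sufficient access to the treatments will behave like a function of at most one treatment.

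Identify $\mathbf T$ with $\{1,\dots,m\}$. A finite set $A\subset\mathbb R^m$ is *generic* if distinct points differ in every coordinate. An *embedding* of generic sets is a map that preserves the strict order in each coordinate.

For $J\subseteq\mathbf T$, write $a<_Jb$ if $a_t<b_t$ for all $t\in J$. A function $g$ on $A$ is *$J$-monotone* if $a<_Jb$ implies $g(a)\le g(b)$. Thus $\emptyset$-monotone means constant. The property is preserved by enlarging $J$ and by composing with an embedding.

**Lemma 5 (Random Copies).** *Let $A$ be nonempty and generic, $|J|\ge2$, and $\varepsilon>0$. There are a generic set $A'$ and a random embedding $\varphi:A\to A'$ with the following property. For every $J$-monotone $g$ on $A'$, with probability at least $1-\varepsilon$, the function $g\circ\varphi$ is $J'$-monotone for some $J'\subsetneq J$.*

*Distinct values of $\varphi$ have disjoint images. If $|J|\le m-2$, points in distinct images are incomparable in the product order.*

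*Proof.* Choose $j\in J$. Put $I=J\setminus\{j\}$ and $L=2|A|$, and take an integer $K\ge L^{|J|}/\varepsilon$. For each level $k=1,\dots,K$, partition $[0,1)^J$ into a grid of half-open boxes, with side $L^{-k}$ in the coordinates of $I$ and side $L^{k-K}$ in coordinate $j$.

Place one copy of $A$ over each box. To do this, divide each side into $L$ equal cells, and put the point of rank $r$ in that coordinate into cell $2r$. In each coordinate of $J$, any two points of a copy are then separated by a whole cell.

In coordinates outside $J$, put the copies in disjoint intervals. If there are at least two such coordinates, arrange the intervals in opposite orders in two of them. This gives the incomparability claim. Choose the exact positions so that the union $A'$ is generic. To sample $\varphi$, choose a uniform level and then a uniform box at that level.

Call a box *bad* if $g$ is neither $I$-monotone nor $\{j\}$-monotone on its copy. That copy then contains points with

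$$a<_Ib,\quad g(a)>g(b),\qquad c_j<d_j,\quad g(c)>g(d).$$

Choose a cell between $a_t$ and $b_t$ for each $t\in I$, and a cell between $c_j$ and $d_j$. Call their product the *marker* of the box. It occupies a fraction $L^{-|J|}$ of the box.

We claim that the markers are pairwise disjoint. This is clear within a level. Suppose that markers at levels $k<k'$ intersect, and use primes for the points of the second box. Two $L$-adic intervals that intersect are nested. Hence the $I$-sides of the second box lie in the chosen cells of the first, and the $j$-side of the first box lies in the chosen cell of the second. This gives $a<_Jd'$ and $c'<_Jb$, so

$$g(a)\le g(d')<g(c')\le g(b)<g(a),$$

a contradiction. The markers therefore have total volume at most one, and the sampled box is bad with probability at most $L^{|J|}/K\le\varepsilon$. □

We first prove that, **if there is no near-hub, the theorem holds with binary $Y$ and margin $1/(8n+24)$**. The argument uses only order comparisons between values of a mediator, so it applies to all linearly ordered domains.

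**Case 1: The core is empty.** Then $\mathbf S\neq\emptyset$, and Lem. 3 gives $S,S'$ such that $R(S)$ does not descend from $S'$. Let $f=S\oplus S'$, and let $\mu$ be uniform on the four values of $(S,S')$, with the other treatments fixed.

Suppose a unit agrees with $f$ at all four points. By Lem. 4, raising $S$ strictly increases $R(S)$ when $S'=0$ and strictly decreases it when $S'=1$. This is impossible, since $R(S)$ does not depend on $S'$. The margin is therefore at least $1/4$.

**Case 2: The core is nonempty.** Then $m\ge2$, since otherwise every core vertex is a near-hub. If $\mathbf S\ne\emptyset$, use Lem. 3 to fix $S^*$ whose rectifier $R=R(S^*)$ lies in the core.

A *table* $(A,W,f)$ consists of a generic set $A$, a finite product $W=\prod_{S\in\mathbf S}W_S$, and a partial function $f:A\times W\to\{0,1\}$. We require $f(\cdot,w)$ to be nondecreasing where defined. We call the elements of $W$ *strata*, and the points where $f$ is defined *entries*.

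**Step 1: The base table $(A_0,W_0,f_0)$.** If $\mathbf S=\emptyset$, there is one stratum. Otherwise, there are two strata $w_0,w_1$, which differ only in $S^*$. The table has two kinds of blocks.

*Dependence blocks.* For each $i\in\mathbf T$, take points $a,b$ with $a_i>b_i$ and $a<_{\mathbf T\setminus\{i\}}b$. In each stratum, assign $1$ to $a$ and $0$ to $b$. No $(\mathbf T\setminus\{i\})$-monotone function agrees with these entries.

*Crossing blocks.* These are included only if $\mathbf S\ne\emptyset$. Use $(p,q)=(1,2)$ if $m=2$, and $(p,q)=(1,2),(2,3),(3,1)$ if $m\ge3$. For each pair, take four points ordered as

$$b<b'<a<a'\ \text{ in coordinate }p,\qquad a<a'<b<b'\ \text{ in coordinate }q,$$

and as $a<b<a'<b'$ in all other coordinates. Set

$$f_0(a,w_0)=f_0(b,w_1)=1,\qquad f_0(a',w_1)=f_0(b',w_0)=0.\tag{6}$$

These entries respect monotonicity, since $a\not\le b'$ and $b\not\le a'$.

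Position the blocks generically, in increasing order in coordinate 1 and decreasing order in coordinate 2. Different blocks are then incomparable. We obtain a table with at most $4m+12$ entries.

**Step 2: Enlargement.** A *task* is a pair $(V,J)$, where $V$ is a non-treatment vertex, $J\subseteq\mathbf T$, $|J|\ge2$, and at least one of the following holds:

(a) $|J|\le m-2$;

(b) $S\not\preceq V$ for some $S\in\mathbf S$.

Number the tasks from $N$ down to $1$, taking the vertices in topological order and, for each vertex, the sets $J$ in order of decreasing size. Let $\varepsilon=1/(4N+4)$.

For $k=1,\dots,N$, apply Lem. 5 to $A_{k-1}$ and the set $J$ of task $k$. This gives $A_k$ and a random embedding $\varphi_k$. Define $W_k$ and a map $\psi_k:W_{k-1}\to W_k$ as follows.

- If (a) holds, keep the strata and let $\psi_k$ be the identity.
- Otherwise, fix $S$ as in (b). Replace each value $w_S$ by the pairs $(w_S,\varphi)$, one for each possible value $\varphi$ of $\varphi_k$. Let $\psi_k$ send $w_S$ to $(w_S,\varphi_k)$ and leave the other coordinates unchanged.

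For every possible value of $\varphi_k$ and every entry $(a,w)$, set

$$f_k(\varphi_k(a),\psi_k(w))=f_{k-1}(a,w).$$

This is again a table. In the first case different copies are incomparable, and in the second they occupy different strata.

Take the coordinates of $A_N$ as the domains of $\mathbf T$, and the factors of $W_N$, ordered arbitrarily, as the domains of $\mathbf S$. Extend $f_N$ to an admissible function $f$ by setting $f(x,w)=1$ exactly when $f_N(a,w)=1$ for some $a\le x$.

Sample the embeddings independently, and write

$$\Phi_k=\varphi_N\circ\dots\circ\varphi_{k+1},\qquad \Psi=\psi_N\circ\dots\circ\psi_1.$$

Let $\mu$ be the distribution of $(\Phi_0(a),\Psi(w))$, where $(a,w)$ is an independent uniform entry of the base table.

**Step 3: With probability at least $1/2$, no task fails.** Fix a unit $\mathbf u$. For a base stratum $w$, define

$$g_V^k(a)=V_{(\Phi_k(a),\Psi(w))}(\mathbf u),\qquad a\in A_k.$$

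Then $g_V^{k-1}=g_V^k\circ\varphi_k$. Say that task $k$, equal to $(V,J)$, *fails* in $w$ if $g_V^k$ is $J$-monotone but $g_V^{k-1}$ is not $J'$-monotone for any $J'\subsetneq J$.

Condition on all embeddings other than $\varphi_k$. The function $g_V^k$ is then fixed. Indeed, the maps $\psi$ act coordinatewise, and $\psi_k$ is either the identity or alters only a treatment on which $V$ does not depend. By Lem. 5, the task fails in $w$ with probability at most $\varepsilon$. A union bound over the tasks and the base strata gives total failure probability at most $2N\varepsilon<1/2$.

For Steps 4 and 5, suppose that no task fails.

**Step 4: Labels.** Work in one base stratum. Give each $t\in\mathbf T$ the label $\lambda(t)=\{t\}$, and each $S\in\mathbf S$ the label $\emptyset$. Process the other vertices in topological order, using the following rules.

1. If $V$ has a marked parent, *mark* it. Otherwise, let $J(V)$ be the union of its parents' labels.
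2. If $V$ descends from all of $\mathbf S$ and $|J(V)|\ge m-1$, mark it.
3. If $V$ is still unmarked, give it a label $\lambda(V)\subseteq J(V)$ of size at most one, such that $g_V^k$ is $\lambda(V)$-monotone once the tasks of $V$ have been passed.

To see that rule 3 can be carried out, read the tasks from $N$ downwards. When we reach $V$, each parent is monotone with respect to its label. A parent with empty label is constant. A parent with nonempty label belongs to or descends from $\mathbf T$, so its edge is positive. Hence $V$ is $J(V)$-monotone.

Since $V$ is unmarked, $(V,J)$ is a task for every $J\subseteq J(V)$ of size at least two. These tasks come in order of decreasing size, and none fails. They therefore reduce $J(V)$ to a set of size at most one. Later embeddings preserve the property, so $g_V^0$ is $\lambda(V)$-monotone.

By construction, a vertex labeled $\{t\}$ is reached from $t$ by a path of vertices labeled $\{t\}$. Also, all descendants of marked vertices are marked.

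**Step 5: The unit makes an error.** Suppose that $g_Y^0$ agrees with all entries of the base table.

*First suppose that some core vertex is marked in some base stratum.* Follow marked parents back from it to a marked vertex $V$ with no marked parent. This vertex was marked by rule 2. It descends from all of $\mathbf S$ and precedes or equals a core vertex, so it lies in the core.

Choose $i$ with $\mathbf T\setminus\{i\}\subseteq J(V)$. The labels give paths from the treatments in $\mathbf T\setminus\{i\}$ to $V$ that share only $V$.

If some marked vertex had a parent labeled $\{i\}$, there would be a path from $i$ to $Y$ consisting of vertices labeled $\{i\}$ followed by marked vertices. It could meet the other paths only at $V$, which would make $V$ a near-hub.

Thus every unmarked parent of a marked vertex is $(\mathbf T\setminus\{i\})$-monotone. Marked vertices descend from $\mathbf T$, so their outgoing edges are positive. By induction, all marked vertices are $(\mathbf T\setminus\{i\})$-monotone. This includes $Y$, contradicting the dependence block for $i$.

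*Now suppose that no core vertex is marked in any base stratum.* If $\mathbf S=\emptyset$, then $Y$ is in the core and has a label of size at most one. Since $m\ge2$, this again contradicts a dependence block.

If $\mathbf S\ne\emptyset$, the rectifier $R$ has labels $\lambda_0,\lambda_1$ in the two strata. Each has size at most $\min(1,m-2)$, because rule 2 did not apply. Some crossing block therefore has $p\notin\lambda_0$ and $q\notin\lambda_1$.

Write $r_0,r_1$ for $g_R^0$ in the two strata. In this block, $a<_{\lambda_0}b'$ and $b<_{\lambda_1}a'$, so

$$r_0(a)\le r_0(b'),\qquad r_1(b)\le r_1(a').$$

The strata $\Psi(w_0)$ and $\Psi(w_1)$ differ only in $S^*$, and we have $a\le a'$ and $b\le b'$. Eq. 6 and Lem. 4 give $r_0(a)>r_1(a')$ and $r_1(b)>r_0(b')$. Together,

$$r_0(a)>r_1(a')\ge r_1(b)>r_0(b')\ge r_0(a),$$

a contradiction.

With probability at least $1/2$, the unit therefore errs on one of at most $4m+12$ sampled entries. Its errors have $\mu$-measure at least $1/(8m+24)\ge1/(8n+24)$. This completes the binary statement.

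**General outcomes.** Suppose $G$ has no hub. Form $G'$ by adding a treatment $T_0$, a new outcome $Y'$, and positive edges $T_0\to Y'$ and $Y\to Y'$. The rectifiers are unchanged. The core is also unchanged, except that it gains $Y'$ when $\mathbf S=\emptyset$.

We check that $G'$ has no near-hub. For a near-hub $V\ne Y'$, the path from $T_0$ would have to be the exceptional one, so $V$ would be a hub of $G$. If $Y'$ were a near-hub, then $\mathbf S=\emptyset$, and $|\mathbf T|=1$ because all paths from $\mathbf T$ pass through $Y$. But then $Y$ would be a hub of $G$.

Apply the binary statement to $G'$, obtaining $f'$ and $\mu'$, and relabel $D(T_0)$ as $\{1,\dots,k\}$. Let $D(Y)=\{0,\dots,k\}$, let $\mu$ be the marginal of $\mu'$ on $\mathbf X$, and put

$$f(\mathbf x)=\#\{t:f'(\mathbf x,t)=1\}.$$

Then $f$ is admissible, and $f'(\mathbf x,t)=\mathbb 1\{f(\mathbf x)+t>k\}$. Every unit of $G$ extends to $G'$ through the mechanism $Y'=\mathbb 1\{Y+T_0>k\}$. An error in $Y'$ requires an error in $Y$, so the margin is at least $1/(8(n+1)+24)=1/(8n+32)$. Averaging over units gives Eq. 4. □

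### B.4 Proof of Cor. 1

If the relevant criterion holds, the two models coincide. Otherwise, take $f$ from Thm. 3. It is nonconstant. Also $n\ge2$, since for a single treatment either $Y$ or the rectifier is a hub.

Choose $a,b$ that differ in one coordinate and satisfy $f(a)>f(b)$. Split their common value in another coordinate into two adjacent values, on which $f$ behaves identically. Give $a$ the lower value and $b$ the higher one. No unit of $G$ realizes the enlarged $f$, so the query

$$Q=P\big(Y_{\mathbf x}=f(\mathbf x)\text{ for all }\mathbf x\big)$$

is identified in $G$, with value zero.

Let $h$ equal $\max D(Y)$ on $\{\mathbf x:\mathbf x_{\mathbf S}=b_{\mathbf S},\ \mathbf x_{\mathbf T}\ge b_{\mathbf T}\}$, and $\min D(Y)$ elsewhere. It is admissible, with $h(a)<f(a)$ and $h(b)>f(b)$. The uniform distributions on $\{f,h\}$ and on $\{\min(f,h),\max(f,h)\}$ are both allowed by the projection and induce the same $P(Y\mid do(\mathbf x))$. They give $Q=1/2$ and $Q=0$, respectively. □

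### B.5 Proof of Prop. 1

Consider positive diagrams with three treatments, all of them roots, and at most two parents per vertex. None has a hub. Each admissible $f$ is nevertheless realized by one of them, because

$$f(\mathbf x)=\max_a\min_i h_{a,i}(x_i),$$

where $h_{a,i}(x_i)=f(a)$ if $x_i\ge a_i$, and $h_{a,i}(x_i)=\min D(Y)$ otherwise.

Suppose these diagrams had only finitely many distinct models. Take one representative of each, identify their treatments, and feed their outcomes into a positive binary tree. The new diagram is in the same class. By copying the appropriate outcome through the tree, it realizes every admissible function on all finite domains. This contradicts Thm. 3. □

### B.6 Proof of Prop. 2

We reduce from Set Splitting. Given a family of nonempty subsets of a finite set, it is NP-complete to decide whether the elements can be two-colored so that every subset contains both colors (Garey and Johnson 1979).

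Create a mediator $M^v$ with parents $X_1,X_2$ for each element $v$. For each subset $e$, create two outcomes $Y^{e,1},Y^{e,2}$ with parents $\{M^v:v\in e\}$. Make all directed edges positive, and join all outcomes by bidirected edges.

Given a valid coloring, let each mediator of color $i$ copy $X_i$. Every outcome can then read both treatments. Their jointly distributed exogenous variables can select any tuple of admissible functions, so the projection is exact for all finite domains.

Conversely, suppose the projection is exact for binary domains. Some unit then has $Y^{e,i}_{\mathbf x}=x_i$ for all $e$ and $i$. Give $v$ color 1 if $M^v_{(1,0)}>M^v_{(0,1)}$ in this unit, and color 2 otherwise. Monotonicity of $Y^{e,1}$ forces an element of color 1 in $e$, and monotonicity of $Y^{e,2}$ forces an element of color 2. □
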